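\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,amsthm,cite}

\newcommand{\Cr}{\mathscr{C}}
\newcommand{\Rv}{\mathbf{R}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Fc}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Split Decomposition of the\\ Index Coding Capacity Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A split of a directed graph is a partition into two sides such that the
crossing edges in each direction form a complete bipartite graph between
some subsets of the sides. The capacity region of an index coding problem
with a split is expressed exactly, for general nonlinear codes, through the
capacity regions of the two sides, each enlarged by one auxiliary message.
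The formula extends the known rules for no, one-way, and complete
interaction and for generalized lexicographic products, and it shows that
rate splitting is optimal at a cut vertex. It follows from a finite-length
inequality for fractional chromatic numbers of confusion graphs.
Conversely, among interaction patterns specified by two zero--one matrices,
only one-way patterns and splits allow the capacity region to be always
determined from the sides with one auxiliary message attached along the
pattern.
\end{abstract}

\section{Introduction}

Consider a server that holds $n$ messages $x=(x_1,\ldots,x_n)$,
$x_j\in\{0,1\}^{t_j}$, and broadcasts to $n$ receivers without noise.
Receiver $j\in[1:n]$ requests $x_j$ and already has
$x(A_j)=(x_i: i\in A_j)$, where $j\notin A_j$. The \emph{side information
graph} $G$ of this \emph{index coding problem} has an edge $i\to j$
whenever $i\in A_j$.

For $\tv=(t_1,\ldots,t_n)$, a $(\tv,r)$ code consists of
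\begin{itemize}
\item an encoder that assigns an $r$-bit index to each $x$, and
\item for each $j$, a decoder that always returns $x_j$ from the index and
$x(A_j)$.
\end{itemize}
These maps need not be linear. The \emph{capacity region} $\Cr(G)$ is the
closure of the set of nonnegative tuples $\Rv$ such that $\Rv\le\tv/r$,
componentwise, for some $(\tv,r)$ code.

The problem goes back to Birk and Kol~\cite{BK}. Its capacity region is
known for up to five messages~\cite{ABKSW} but not in general, which makes
it useful to reduce a large instance to smaller ones. Arbabjolfaei and
Kim~\cite{AK} characterized $\Cr(G)$ by fractional chromatic numbers of
confusion graphs. They deduced that time division is optimal between two
subproblems with no or one-way interaction, a fact first shown by
Tahmasbi, Shahrasbi, and Gohari~\cite{TSG}, and that complete interaction
gives the Cartesian product of the two regions. Gadouleau and
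Riis~\cite{GR} had studied these three unions for guessing numbers.

The most general exact decomposition of $\Cr(G)$ known to us is the later
theorem of Arbabjolfaei and Kim on generalized lexicographic
products~\cite[Th.~1]{AKlex}. It requires a \emph{module}, that is, a set
of vertices that all have the same in-neighbors and the same out-neighbors
outside the set. It therefore does not apply, in general, even to two
subproblems joined by a single bidirectional edge. Dau and Chee~\cite{DC}
handle certain tree-like graphs with such connections, and Perles and
Weinstein~\cite{PW} handle graphs of small treewidth, but both works
concern scalar linear codes.

In this paper, neither side has to be a module. Let $V_1$ and $V_2$
partition the vertices of $G$, and suppose that for some subsets
$S_i,T_i\subseteq V_i$ the edges between the sides are exactly
\begin{equation}\label{eq:split}
(S_1\times T_2)\cup(S_2\times T_1).
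\end{equation}
This is a \emph{split} in the sense of Cunningham~\cite{Cun}. Let $G_i^+$
be the subgraph induced by $V_i$ together with an auxiliary vertex that
has in-neighbors $S_i$ and out-neighbors $T_i$. We prove the following.
\begin{enumerate}
\item A tuple $(\Rv_1,\Rv_2)$ lies in $\Cr(G)$ iff (if and only if) there
are $\rho_1,\rho_2,\sigma\ge0$ such that
\begin{equation}\label{eq:region}
\begin{gathered}
(\Rv_i,\sigma)\in\rho_i\,\Cr(G_i^+),\quad i=1,2,\\
\rho_1+\rho_2\le 1+\sigma
\end{gathered}
\end{equation}
(Theorem~\ref{thm:region}). The result of~\cite{AKlex} follows from the
case $S_2=T_2=V_2$.
\item The formula can be iterated. If repeated splitting reduces $G$ to
pieces with at most five vertices, then $\Cr(G)$ is described by a linear
program of size $O(n)$ (Proposition~\ref{prop:tree}).
\item For every two-way interaction pattern other than a split, the
capacity regions of the sides with one auxiliary message can fail to
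determine $\Cr(G)$, already for six messages
(Theorem~\ref{thm:pattern}). Patterns, and the allowed ways of attaching
the auxiliary message, are defined in Section~\ref{sec:pattern}.
\end{enumerate}

Our starting point is the characterization in~\cite{AK}. The auxiliary
vertices are Cunningham's markers, and composition theorems in a similar
spirit are known for stable set polytopes~\cite{CunPoly}. The main
difficulty is the converse part of~\eqref{eq:region}. In~\cite{AK}, the
confusion graph is a standard product of two smaller confusion graphs, and
no such identity is available for a general split. We replace it by an
inequality for nonnegative matrices (Lemma~\ref{lem:matrix}), which
extracts from any code for $G$ two codes with auxiliary messages of the
same length. Unlike the proof in~\cite{AKlex}, this uses no typicality and
gives a bound at every finite length (Theorem~\ref{thm:finite}).

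All logarithms are binary. We write $t(S)=\sum_{j\in S}t_j$,
$|\tv|=\sum_j t_j$, and $(c)_+=\max\{c,0\}$. A message of length zero is
a constant.

\section{Mathematical Preliminaries}

\subsection{Confusion Graphs}

The \emph{confusion graph} $\Gamma_\tv(G)$~\cite{AHLSW,AK} has the message
tuples as its vertices, and joins $x$ to $x'$ if $x_j\ne x'_j$ and
$x(A_j)=x'(A_j)$ for some $j$. Thus a set $I$ of tuples is independent iff,
on $I$, each $x_j$ is a function of $x(A_j)$. Let $\alpha_G(\tv)$ be the
largest size of an independent set. Translations are automorphisms of
$\Gamma_\tv(G)$, so the graph is vertex transitive. Its fractional
chromatic number $\chi_f$ is therefore the number of vertices divided by
$\alpha_G(\tv)$~\cite[Prop.~3.1.1]{SU}, and
\begin{equation}\label{eq:ell}
\ell_G(\tv):=\log\chi_f(\Gamma_\tv(G))=|\tv|-\log\alpha_G(\tv).
\end{equation}

\begin{lemma}[Arbabjolfaei and Kim {\cite[Th.~1]{AK}}]\label{lem:AK}
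The region $\Cr(G)$ is the closure of the set of nonnegative $\Rv$ with
$\Rv\le\tv/\ell_G(\tv)$ for some nonzero length tuple $\tv$.
\end{lemma}

We use this fact through the weighted broadcast rate.

\begin{lemma}\label{lem:beta}
For integer $\tv\ge0$, the limit
$\beta_G(\tv)=\lim_{k\to\infty}\ell_G(k\tv)/k$ exists and is at most
$\ell_G(\tv)$. It extends to a continuous, positively homogeneous function
of real $\tv\ge0$ such that
\begin{equation}\label{eq:lip}
0\le\beta_G(\tv+\tv')-\beta_G(\tv)\le|\tv'|,\quad \tv'\ge0.
\end{equation}
For $\rho\ge0$, we have $\tv\in\rho\,\Cr(G)$ iff $\beta_G(\tv)\le\rho$.
\end{lemma}

\begin{IEEEproof}
Concatenating two independent sets message by message gives an independent
set. Hence $\ell_G$ is subadditive, and the first claim follows from
Fekete's lemma. Padding with zeros embeds $\Gamma_\tv(G)$ in
$\Gamma_{\tv+\tv'}(G)$, and $\ell_G(\tv')\le|\tv'|$, so~\eqref{eq:lip}
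holds for $\ell_G$. Also $\ell_G(\tv)\ge t_j$, since tuples that differ
only in $x_j$ form a clique. These inequalities pass to the limit, which
then extends to rational tuples by homogeneity and to real tuples by
continuity. In particular, $\beta_G$ vanishes only at zero, which settles
the case $\rho=0$.

By homogeneity, it remains to treat $\rho=1$. If
$\Rv\le\tv/\ell_G(\tv)$, then $\beta_G(\Rv)\le1$. Conversely, let $\Rv$ be
positive and rational with $\beta_G(\Rv)<1$. For some $k$, the tuple
$k\Rv$ is integral and $\ell_G(k\Rv)\le k$, so
$\Rv\le k\Rv/\ell_G(k\Rv)$. Take closures and apply Lemma~\ref{lem:AK}.
\end{IEEEproof}

In this notation, the structural results of~\cite{AK} say that $\beta_G$
is the sum of the rates of the two subproblems under no or one-way
interaction, and their maximum under complete interaction.

We will also need a case in which the usual acyclic subgraph bound and
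cycle packing bound meet. Cycles are always directed and may have length
two.

\begin{lemma}\label{lem:interval}
Let $\Fc$ be a family of vertex sets of cycles of $G$ such that every
cycle of $G$ contains a member of $\Fc$. Suppose that the members of $\Fc$
are intervals in some ordering of the vertices. Then
$\alpha_G(\tv)=2^\tau$, where $\tau$ is the minimum of $t(U)$ over the
sets $U$ that meet every member of $\Fc$.
\end{lemma}

\begin{IEEEproof}
Deleting such a set $U$ leaves an acyclic graph. Hence $x(U)$ determines
$x$ on any independent set, and $\alpha_G(\tv)\le2^\tau$. The incidence
matrix of a family of intervals is totally
unimodular~\cite[Ch.~19]{Sch}. By linear programming duality, there are
integers $n_F\ge0$, $F\in\Fc$, with $\sum_F n_F=\tau$ and
$\sum_{F\ni j}n_F\le t_j$ for all $j$. For each $F$, choose an arbitrary
$n_F$-bit string and write it in positions reserved for $F$ in every
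message $x_j$, $j\in F$. Set all other bits to zero. Every vertex of $F$
has an in-neighbor in $F$, so these $2^\tau$ tuples form an independent
set.
\end{IEEEproof}

\subsection{Graph Splits}

For a graph $K$ and vertex subsets $S$ and $T$, let $K^{S,T}$ be obtained
from $K$ by adding a vertex $v$, an edge $j\to v$ for each $j\in S$, and
an edge $v\to j$ for each $j\in T$. The length or rate of the message at
$v$ is listed last.

Let $(V_1,V_2)$ be a partition of the vertices of $G$ into nonempty sets,
with induced subgraphs $G_1$ and $G_2$. Accordingly, write
$x=(\xv_1,\xv_2)$ and $\tv=(\tv_1,\tv_2)$. A \emph{split} is such a
partition together with sets $S_i,T_i\subseteq V_i$ for which the crossing
edges are given by~\eqref{eq:split}. The sets $S_i$ and $T_i$ may overlap
or be empty. The \emph{pieces} of the split are $G_i^+=G_i^{S_i,T_i}$,
$i=1,2$. Both are smaller than $G$ when each side has at least two
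vertices.

\subsection{A Matrix Inequality}

The next lemma bounds the inner product of two nonnegative matrices by
what a few columns of the first and equally many rows of the second can
capture. The columns and rows are chosen by the greedy rule for facility
location~\cite{CFN}.

\begin{lemma}\label{lem:matrix}
Let $\Yc$ and $\Zc$ be finite nonempty sets, let $m\ge0$ be an integer
with $\min\{|\Yc|,|\Zc|\}\le2^m$, and let
$a,b\colon\Yc\times\Zc\to[0,\infty)$. Define
\begin{align*}
\Phi(k)&=\max_{z_1,\ldots,z_k\in\Zc}\ \sum_y\max_{i}a(y,z_i),\\
\Psi(k)&=\max_{y_1,\ldots,y_k\in\Yc}\ \sum_z\max_{i}b(y_i,z),
\end{align*}
where repetitions are allowed. Then
\[
\sum_{y,z}a(y,z)b(y,z)\le2\sum_{s=0}^m2^{-s}\Phi(2^s)\Psi(2^s).
\]
\end{lemma}

\begin{IEEEproof}
Set $p_0(y)=0$. For $k=1,2,\ldots$, let
\[
a_k(y,z)=\bigl(a(y,z)-p_{k-1}(y)\bigr)_+,
\]
let $z_k$ maximize the column sum $\sum_y a_k(y,z)$, call this maximum
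$\delta_k$, and put
\[
p_k(y)=p_{k-1}(y)+a_k(y,z_k)=\max_{i\le k}a(y,z_i).
\]
Then $a_1=a$ and
\begin{equation}\label{eq:da}
0\le a_k(y,z)-a_{k+1}(y,z)\le a_k(y,z_k).
\end{equation}
In particular, $\delta_k$ is nonincreasing, so
\begin{equation}\label{eq:delta}
k\delta_k\le\delta_1+\cdots+\delta_k=\sum_y p_k(y)\le\Phi(k).
\end{equation}
As long as $a_k\ne0$, step $k$ turns a nonzero column into a zero column.
Hence $a_k=0$ for $k>|\Zc|$.

Apply the same procedure to $b$, with rows in place of columns. This gives
matrices $b_k$ and rows $y_k$ that attain the largest row sums
$\epsilon_k$ of $b_k$. The $\epsilon_k$ are nonincreasing,
$k\epsilon_k\le\Psi(k)$, $b_k=0$ for $k>|\Yc|$, and
\begin{equation}\label{eq:db}
0\le b_k(y,z)-b_{k+1}(y,z)\le b_k(y_k,z).
\end{equation}

Write $\langle\cdot,\cdot\rangle$ for the entrywise inner product.
By~\eqref{eq:da} and~\eqref{eq:db},
\begin{align*}
\langle a_k-a_{k+1},b_k\rangle
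&\le\sum_y a_k(y,z_k)\sum_z b_k(y,z),\\
\langle a_{k+1},b_k-b_{k+1}\rangle
&\le\sum_z b_k(y_k,z)\sum_y a_k(y,z).
\end{align*}
Each right-hand side is at most $\delta_k\epsilon_k$. Adding the two
inequalities gives
\[
\langle a_k,b_k\rangle-\langle a_{k+1},b_{k+1}\rangle
\le2\delta_k\epsilon_k.
\]
Since $\langle a_k,b_k\rangle=0$ for $k>2^m$, summation over $k$ yields
\[
\langle a,b\rangle\le2\sum_{k=1}^{2^m}\delta_k\epsilon_k
\le2\sum_{s=0}^m2^s\delta_{2^s}\epsilon_{2^s},
\]
where the last step groups the indices $2^s\le k<2^{s+1}$. Now
apply~\eqref{eq:delta} and its counterpart for $\epsilon_k$.
\end{IEEEproof}

\section{Main Results}

\subsection{Capacity Region via a Split}

In this subsection, $G$ has a split with pieces $G_1^+$ and $G_2^+$, and
$m(\tv)=\min\{t(S_1),t(S_2)\}$. We begin by comparing the confusion graphs
at fixed message lengths.

\begin{theorem}\label{thm:finite}
Let $G$ have a split, let $\tv\ge0$ be an integer tuple, and let
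$m=m(\tv)$. For integers $s\ge0$, put
\[
M(s)=2^{-s}\prod_{i=1}^2\chi_f\bigl(\Gamma_{(\tv_i,s)}(G_i^+)\bigr).
\]
Then
\[
\frac{\min_{0\le s\le m}M(s)}{2(m+1)}
\le\chi_f(\Gamma_\tv(G))\le\inf_{s\ge0}M(s).
\]
\end{theorem}

\begin{IEEEproof}
Write $\alpha_i(s)=\alpha_{G_i^+}(\tv_i,s)$ and
$N(s)=2^{-s}\alpha_1(s)\alpha_2(s)$. By~\eqref{eq:ell},
$M(s)=2^{|\tv|}/N(s)$, so it is enough to prove
\begin{equation}\label{eq:alpha}
\sup_{s\ge0}N(s)\le\alpha_G(\tv)\le2\sum_{s=0}^m N(s).
\end{equation}

\emph{First inequality (achievability).}
Fix $s$ and maximum independent sets $I_i$ of
$\Gamma_{(\tv_i,s)}(G_i^+)$. For $(\xv_i,u_i)\in I_i$, the auxiliary
message $u_i\in\{0,1\}^s$ is a function of $x(S_i)$. By the pigeonhole
principle, there is $c\in\{0,1\}^s$ such that at least $N(s)$ pairs in
$I_1\times I_2$ satisfy $u_1\oplus u_2=c$. Let $I$ be the set of tuples
$(\xv_1,\xv_2)$ obtained from these pairs. Since $\xv_i$ determines $u_i$,
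we have $|I|\ge N(s)$.

On $I$, a receiver in $T_1$ can compute $u_2$ from $x(S_2)$, and hence
$u_1=u_2\oplus c$. Thus every receiver $j\in V_1$ can compute its side
information in $G_1^+$ from its side information in $G$, and this
determines $x_j$. The same holds for $V_2$, so $I$ is independent.

\emph{Second inequality (converse).}
Let $I$ be a maximum independent set of $\Gamma_\tv(G)$. Let $\Yc$ and
$\Zc$ be the alphabets of $x(S_1)$ and $x(S_2)$, so that
$\min\{|\Yc|,|\Zc|\}=2^m$. Let $J_i(y,z)$ be the projection to the
coordinates in $V_i$ of
\[
\{x\in I: x(S_1)=y,\ x(S_2)=z\}.
\]
With $a(y,z)=|J_1(y,z)|$ and $b(y,z)=|J_2(y,z)|$,
\[
|I|\le\sum_{y,z}a(y,z)b(y,z).
\]
By Lemma~\ref{lem:matrix} and the symmetry between the two sides, it
suffices to show that $\Phi(2^s)\le\alpha_1(s)$.

Choose a list $(z_u: u\in\{0,1\}^s)$ that attains $\Phi(2^s)$. For each
$y$, let $u(y)$ maximize $a(y,z_u)$ over $u$, and define
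\[
I_1=\bigcup_{y\in\Yc}J_1(y,z_{u(y)})\times\{u(y)\}.
\]
The union is disjoint because $\xv_1$ determines $y$, so
$|I_1|=\Phi(2^s)$. We check that $I_1$ is independent in
$\Gamma_{(\tv_1,s)}(G_1^+)$. The auxiliary message is a function of
$x(S_1)$ by construction. Suppose that $(\xv_1,u),(\xv_1',u')\in I_1$
agree on the side information in $G_1^+$ of a receiver $j\in V_1$. By the
definition of $J_1$, the tuples $\xv_1$ and $\xv_1'$ extend to $x,x'\in I$
with $x(S_2)=z_u$ and $x'(S_2)=z_{u'}$. If $j\notin T_1$, then
$A_j\subseteq V_1$. If $j\in T_1$, then $A_j\cap V_2=S_2$ and $u=u'$. In
both cases $x(A_j)=x'(A_j)$, and the independence of $I$ gives
$x_j=x_j'$.
\end{IEEEproof}

The factor $2(m+1)$ is only linear in the message lengths and has no
effect on rates. This leads to the main theorem.

\begin{theorem}\label{thm:region}
If $G$ has a split with pieces $G_1^+$ and $G_2^+$, then for every real
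$\tv\ge0$,
\begin{equation}\label{eq:main}
\beta_G(\tv)=\min_{s\ge0}
\bigl[\beta_{G_1^+}(\tv_1,s)+\beta_{G_2^+}(\tv_2,s)-s\bigr],
\end{equation}
and the minimum is attained at a real $s\le m(\tv)$. Consequently,
$\Cr(G)$ is the set of tuples $(\Rv_1,\Rv_2)$ that
satisfy~\eqref{eq:region} for some $\rho_1,\rho_2,\sigma\ge0$.
\end{theorem}

One may read~\eqref{eq:region} as time division in which the two time
slots, of lengths $\rho_1$ and $\rho_2$, overlap by $\sigma$. Each side
pays for the overlap by supporting an auxiliary message of rate $\sigma$.

\begin{IEEEproof}
Let $B(\tv,s)$ be the expression in brackets in~\eqref{eq:main}. First let
$\tv$ and $s$ be integral. Apply the upper bound of
Theorem~\ref{thm:finite} to $k\tv$ and $ks$, take logarithms, divide by
$k$, and let $k\to\infty$. This gives $\beta_G(\tv)\le B(\tv,s)$. Both
sides are continuous and positively homogeneous in $(\tv,s)$, so the
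inequality holds for all real $\tv\ge0$ and $s\ge0$.

For integer $\tv$, the lower bound of Theorem~\ref{thm:finite} and the
inequalities $\ell_{G_i^+}\ge\beta_{G_i^+}$ give
\[
\ell_G(k\tv)\ge k\min_{\theta\in[0,1]}B(\tv,\theta m(\tv))
-\log(2km(\tv)+2).
\]
Hence $\beta_G(\tv)\ge\min_\theta B(\tv,\theta m(\tv))$. Again both sides
are continuous and positively homogeneous, so this extends to real $\tv$
and proves~\eqref{eq:main}. The description of $\Cr(G)$ follows from the
last claim of Lemma~\ref{lem:beta}.
\end{IEEEproof}

The earlier structural results correspond to extreme choices of the sets
$S_i$ and $T_i$. If $S_2=\emptyset$, then $m(\tv)=0$ and~\eqref{eq:main}
becomes $\beta_G(\tv)=\beta_{G_1}(\tv_1)+\beta_{G_2}(\tv_2)$. This applies
when none or all of the edges from $V_1$ to $V_2$ are present. Since
adding edges cannot increase $\beta_G$, the identity follows for every
one-way interaction.

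If $S_2=T_2=V_2$, then $V_2$ is a module and $G_1^+$ is $G$ with $V_2$
shrunk to one vertex. Put $b=\beta_{G_2}(\tv_2)$. The complete interaction
rule~\cite[Th.~3]{AK}, applied to the auxiliary vertex, gives
$\beta_{G_2^+}(\tv_2,s)=\max\{b,s\}$. Therefore
\[
\beta_G(\tv)=\min_{s\ge0}\bigl[\beta_{G_1^+}(\tv_1,s)+(b-s)_+\bigr]
=\beta_{G_1^+}(\tv_1,b),
\]
where the last step uses~\eqref{eq:lip}. Shrinking disjoint modules one
after another yields the generalized lexicographic product theorem
of~\cite{AKlex}.

For an example beyond these cases, take two bidirectional paths on four
vertices and join both ends of one to both ends of the other by
bidirectional edges. This graph is connected and triangle-free, and no two
vertices have the same neighbors, so it has no nontrivial module. Both
pieces are pentagons. The pentagon's capacity region is given by
$\sum_jR_j\le2$ and $R_i+R_j\le1$ for distinct nonadjacent $i$ and
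$j$~\cite{ABKSW}. Hence
\[
\beta_G(1,\ldots,1)=\min_{s\ge0}\bigl[2\max\{1+s,\,2+s/2\}-s\bigr]=4.
\]

\subsection{Capacity Region via Repeated Splits}

Starting from $G$, repeatedly replace one of the current graphs by the two
pieces of one of its splits. After $d$ steps there are pieces
$K_0,\ldots,K_d$, and each step $e\in[1:d]$ has created two auxiliary
vertices. Given $\Rv$ and $\sigma_1,\ldots,\sigma_d$, let $\Rv^{(p)}$ be
the tuple on $K_p$ that assigns $R_j$ to an original vertex $j$ and
$\sigma_e$ to a vertex created in step $e$.

\begin{proposition}\label{prop:tree}
A tuple $\Rv$ lies in $\Cr(G)$ iff there are $\sigma_e\ge0$ and
$\rho_p\ge0$ such that $\Rv^{(p)}\in\rho_p\,\Cr(K_p)$ for all $p$ and
\[
\sum_{p=0}^d\rho_p\le1+\sum_{e=1}^d\sigma_e.
\]
If each split used has at least two vertices on each side and each $K_p$
has at most five vertices, then this is a linear system with $O(n)$
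variables and inequalities. Given such a decomposition, $\beta_G(\tv)$ can
be computed in polynomial time for rational $\tv$.
\end{proposition}

\begin{IEEEproof}
By~\eqref{eq:main} and induction on $d$,
\[
\beta_G(\Rv)=\min_{\sigma_1,\ldots,\sigma_d\ge0}
\Bigl[\sum_p\beta_{K_p}(\Rv^{(p)})-\sum_e\sigma_e\Bigr],
\]
which gives the first claim. Under the additional assumptions, if $d\ge1$
then every piece has at least three vertices. The pieces have $n+2d$
vertices in total, so $d\le n-3$. There are finitely many graphs on at
most five vertices, and their capacity regions are known rational
polytopes~\cite{ABKSW}. Each piece thus contributes a bounded number of
linear inequalities in $(\Rv^{(p)},\rho_p)$, taken from a fixed list.
Setting $\Rv=\tv$ and minimizing $\sum_p\rho_p-\sum_e\sigma_e$ subject to
them computes $\beta_G(\tv)$.
\end{IEEEproof}

Two successive splits also settle the case of subproblems that share a
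message.

\begin{proposition}\label{prop:cut}
Suppose that $G$ is the union of graphs $K_1$ and $K_2$, each with at
least two vertices, that have exactly one vertex $w$ in common. Let
$\tv_i$ list the lengths on $K_i-w$. Then
\[
\beta_G(\tv)=\min_{0\le s\le t_w}
\bigl[\beta_{K_1}(\tv_1,s)+\beta_{K_2}(\tv_2,t_w-s)\bigr].
\]
\end{proposition}

That is, it is optimal to cut the shared message into two parts, give one
part to each subproblem, and use time division.

\begin{IEEEproof}
Separate $K_1-w$ from $K_2$, with $S_2=T_2=\{w\}$. One piece is $K_1$. The
other is $K_2$ with a new vertex $v_1$ joined to $w$ in both directions.
In the latter, separate $\{v_1,w\}$ from $K_2-w$ in the same way. The
pieces are $K_2$ and the bidirectional path $v_1,w,v_2$. By the rules for
no and complete interaction, this path has rate $\max\{t_w,s_1+s_2\}$ at
lengths $(s_1,t_w,s_2)$. By Theorem~\ref{thm:region}, $\beta_G(\tv)$ is
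the minimum over $s_1,s_2\ge0$ of
\[
\beta_{K_1}(\tv_1,s_1)+\beta_{K_2}(\tv_2,s_2)+(t_w-s_1-s_2)_+.
\]
If $s_1+s_2>t_w$, lower $s_1$ and $s_2$ until $s_1+s_2=t_w$. If
$s_1+s_2<t_w$, raise $s_1$ until equality holds. By~\eqref{eq:lip},
neither change increases the expression.
\end{IEEEproof}

\subsection{Capacity Region under General Interaction Patterns}
\label{sec:pattern}

We finally determine the interactions for which one auxiliary message per
side is enough. A \emph{pattern} is a pair $(P,Q)$ of zero--one matrices.
A graph with a partition $(V_1,V_2)$ \emph{follows} the pattern if it is
labeled as below.
\begin{itemize}
\item Each vertex of $V_1$ has at most one out-label, a row index of $P$,
and at most one in-label, a column index of $Q$.
\item Each vertex of $V_2$ has at most one out-label, a row index of $Q$,
and at most one in-label, a column index of $P$.
\item A crossing edge $i\to j$ is present iff $i$ has an out-label, $j$
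has an in-label, and the corresponding entry of $P$ (for $i\in V_1$) or
$Q$ (for $i\in V_2$) is one.
\end{itemize}
Every partition of a graph follows some pattern. The \emph{profile} of
$G_i$ lists the regions $\Cr(G_i^{S,T})$, where $S$ ranges over all unions
of out-label classes in $V_i$ and $T$ over all unions of in-label classes.
Empty unions are included, and vertices without a label of a given kind
belong to no class of that kind. The profile determines $\Cr(G_i)$, by
setting the auxiliary rate to zero.

Call the pattern \emph{reducible} if any two graphs that follow it, with
the same sides, labels, and profiles, have the same capacity region. No
restriction is placed on how $\Cr(G)$ may depend on the profiles.

\begin{theorem}\label{thm:pattern}
A pattern $(P,Q)$ is reducible iff $P=0$, or $Q=0$, or both $P$ and $Q$
have real rank one. Every other pattern is followed by two six-vertex
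graphs $G$ and $G'$ with the same sides, labels, and profiles such that
\[
\beta_{G'}(1,\ldots,1)\le3<\tfrac72\le\beta_G(1,\ldots,1).
\]
\end{theorem}

\begin{IEEEproof}
\emph{Sufficiency.}
If $P=0$ or $Q=0$, the rule for one-way interaction applies. A nonzero
zero--one matrix has rank one iff its support is the product of a set of
rows and a set of columns. Hence, if both matrices have rank one, the
partition is a split in which $S_i$ and $T_i$ are unions of label classes,
and Theorem~\ref{thm:region} applies.

\emph{Necessity.}
By symmetry, assume that $Q\ne0$ and that $P$ has rank at least two. Since
the support of $P$ is not a product, there are rows $\lambda\ne\lambda'$
and columns $\mu\ne\mu'$ with
\[
P_{\lambda\mu}=P_{\lambda'\mu'}=1,\qquad P_{\lambda\mu'}=0.
\]
Choose also $\kappa$ and $\nu$ with $Q_{\kappa\nu}=1$. Let
$V_1=\{1,2,3,4\}$ and $V_2=\{5,6\}$, with the following labels.
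\[
\begin{array}{l|cccccc}
\text{vertex}&1&2&3&4&5&6\\ \hline
\text{out-label}&\lambda&\lambda'&-&\lambda&\kappa&\kappa\\
\text{in-label}&\nu&-&-&\nu&\mu&\mu'
\end{array}
\]
Let $G_1$ have the edges $1\to2$, $2\leftrightarrow3$, and
$3\leftrightarrow4$, and let $G_2$ have none. The resulting graph $G$ has
\begin{gather*}
A_1=\{5,6\},\quad A_2=\{1,3\},\quad A_3=\{2,4\},\\
A_4=\{3,5,6\},\quad A_6=\{2\},
\end{gather*}
and $A_5$ is $\{1,4\}$ or $\{1,2,4\}$ according as $P_{\lambda'\mu}$ is
zero or one. Obtain $G_1'$ and $G'$ by adding the edges $4\to1$ and
$1\to3$.

For $G'$, transmit
\[
x_2\oplus x_6,\quad x_1\oplus x_2\oplus x_3,\quad x_1\oplus x_4\oplus x_5.
\]
Receiver 6 decodes from the first symbol, receivers 2 and 3 from the
second, and receivers 1 and 5 from the third. Receiver 4 uses the sum of
all three, which is $x_3\oplus x_4\oplus x_5\oplus x_6$. Thus
$\beta_{G'}(1,\ldots,1)\le3$.

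For $G$, we adapt the standard entropy bound for the pentagon (see, e.g.,
\cite{Riis}). Let $X$ be uniform on a maximum independent set of
$\Gamma_{(k,\ldots,k)}(G)$, so that each $X_j$ is a function of $X(A_j)$.
The tuple $(X_1,\ldots,X_4)$ determines $X$. So does $(X_2,X_3,X_5)$,
which gives first $X_6$ and then $X_1$ and $X_4$. By submodularity,
\begin{align*}
4k&\ge H(X_1,X_3)+H(X_2,X_4)\\
&=H(X_1,X_2,X_3)+H(X_2,X_3,X_4)\\
&\ge H(X)+H(X_2,X_3)\ge2H(X)-k.
\end{align*}
Hence $\log\alpha_G(k,\ldots,k)\le5k/2$, and~\eqref{eq:ell} gives
$\beta_G(1,\ldots,1)\ge7/2$.

It remains to show that $G_1$ and $G_1'$ have the same profile. Here $T$
is $\emptyset$ or $\{1,4\}$, and $S$ is $\emptyset$, $\{2\}$, $\{1,4\}$,
or $\{1,2,4\}$. Let $K=G_1^{S,T}$ and $K'=(G_1')^{S,T}$, with auxiliary
vertex $v$, so that $K$ is a subgraph of $K'$. The only out-neighbors of 3
are 2 and 4, so a cycle of $K'$ through 3 contains $\{2,3\}$ or $\{3,4\}$.
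Both sets are cycles of $K$, and we put them in a family $\Fc$. Since
$G_1'-3$ is the path $4\to1\to2$, any cycle of $K'$ that avoids 3 passes
through $v$. There are three cases.
\begin{enumerate}
\item If $S$ or $T$ is empty, there is no such cycle. Use the ordering
$v,1,2,3,4$.
\item If $T=\{1,4\}\subseteq S$, such a cycle leaves $v$ for 1 or 4. Add
to $\Fc$ the cycles $\{v,1\}$ and $\{v,4\}$ of $K$, and use the ordering
$1,v,4,3,2$.
\item If $T=\{1,4\}$ and $S=\{2\}$, such a cycle enters $v$ from 2 and
enters 2 from 1. Add to $\Fc$ the cycle $\{v,1,2\}$ of $K$, and use the
ordering $v,1,2,3,4$.
\end{enumerate}
In each case, the same family $\Fc$ satisfies the hypotheses of
Lemma~\ref{lem:interval} for both $K$ and $K'$. Therefore
$\alpha_K=\alpha_{K'}$ at all message lengths, and $\Cr(K)=\Cr(K')$
by~\eqref{eq:ell} and Lemma~\ref{lem:AK}.
\end{IEEEproof}

Theorem~\ref{thm:pattern} concerns rules that hold for all graphs
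following a pattern and use one auxiliary message at a time. It does not
exclude reductions for particular graphs, or formulas with several
auxiliary messages on a side.

\begin{thebibliography}{99}

\bibitem{BK}
Y.~Birk and T.~Kol, ``Informed-source coding-on-demand (ISCOD) over
broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998.

\bibitem{ABKSW}
F.~Arbabjolfaei, B.~Bandemer, Y.-H. Kim, E.~\c{S}a\c{s}o\u{g}lu, and
L.~Wang, ``On the capacity region for index coding,'' in \emph{Proc. IEEE
ISIT}, 2013, arXiv:1302.1601.

\bibitem{AK}
F.~Arbabjolfaei and Y.-H. Kim, ``Structural properties of index coding
capacity using fractional graph theory,'' in \emph{Proc. IEEE ISIT}, 2015,
arXiv:1504.06761.

\bibitem{TSG}
M.~Tahmasbi, A.~Shahrasbi, and A.~Gohari, ``Critical graphs in index
coding,'' arXiv:1312.0132.

\bibitem{GR}
M.~Gadouleau and S.~Riis, ``Graph-theoretical constructions for graph
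entropy and network coding based communications,'' \emph{IEEE Trans. Inf.
Theory}, vol.~57, 2011, arXiv:1010.2619.

\bibitem{AKlex}
F.~Arbabjolfaei and Y.-H. Kim, ``Generalized lexicographic products and
the index coding capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~66,
2020, arXiv:1608.03689.

\bibitem{DC}
S.~H. Dau and Y.~M. Chee, ``Polynomial time algorithm for min-ranks of
graphs with simple tree structures,'' arXiv:1304.6832.

\bibitem{PW}
S.~A. Perles and O.~Weinstein, ``Efficient algorithms for minrank and
index coding for low-treewidth graphs,'' arXiv:2612.09939.

\bibitem{Cun}
W.~H. Cunningham, ``Decomposition of directed graphs,'' \emph{SIAM J.
Algebraic Discrete Methods}, vol.~3, pp.~214--228, 1982.

\bibitem{CunPoly}
W.~H. Cunningham, ``Polyhedra for composed independence systems,''
\emph{Ann. Discrete Math.}, vol.~16, 1982.

\bibitem{AHLSW}
N.~Alon, A.~Hassidim, E.~Lubetzky, U.~Stav, and A.~Weinstein,
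``Broadcasting with side information,'' in \emph{Proc. IEEE FOCS}, 2008.

\bibitem{SU}
E.~R. Scheinerman and D.~H. Ullman, \emph{Fractional Graph Theory}.
Dover, 2011.

\bibitem{Sch}
A.~Schrijver, \emph{Theory of Linear and Integer Programming}. Wiley,
1986.

\bibitem{CFN}
G.~Cornu\'ejols, M.~L. Fisher, and G.~L. Nemhauser, ``Location of bank
accounts to optimize float: An analytic study of exact and approximate
algorithms,'' \emph{Management Sci.}, vol.~23, pp.~789--810, 1977.

\bibitem{Riis}
S.~Riis, ``Graph entropy, network coding and guessing games,''
arXiv:0711.4175.

\end{thebibliography}

\end{document}
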